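\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\arabic*)}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{claim}{Claim}

\newcommand{\Real}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\CQ}{\mathcal Q}
\newcommand{\Qeq}{\mathcal Q_{=}}
\newcommand{\FN}{\mathfrak N}
\newcommand{\SUM}{\textsf{\upshape SUM}}
\newcommand{\MEAN}{\textsf{\upshape MEAN}}
\newcommand{\MAX}{\textsf{\upshape MAX}}
\newcommand{\msg}{\textsf{\upshape msg}}
\newcommand{\comb}{\textsf{\upshape comb}}
\newcommand{\set}[1]{\left[#1\right[}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\dist}{dist}
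\DeclareMathOperator{\Bit}{Bit}

\title{How Much Do Targeted Messages Save?\\ Tight Size--Depth Bounds for Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A message in a graph neural network (GNN) may be computed from the state of its sender alone (1-GNNs) or from the states of sender and recipient (2-GNNs). Grohe and Rosenbluth (LICS'24) showed that a fixed 2-GNN cannot always be replaced by a fixed 1-GNN with sum aggregation, but that on graphs of order $n$ it can be replaced by a 1-GNN of bounded depth and polynomial size. This places the cost of giving up targeted messages between $\omega(1)$ and $n^{O(1)}$.

We determine this cost. In the worst case, a 1-GNN of depth $D$ that replaces a fixed 2-GNN needs size $n/D+\sqrt n$, and this size always suffices. The bounds match up to polylogarithmic factors from polylogarithmic depth on, and up to a factor $n^{\varepsilon}$ from a constant depth on. The lower bound holds for the query ``some neighbour has the same degree'', for arbitrary real weights, and for any mixture of sum, mean, and maximum. We also show that an arbitrary 2-GNN of size $s$ can be replaced by a 1-GNN of size $n^{1+\varepsilon}s^{O(1)}$ whose depth is larger by only a constant factor. Here $1+\varepsilon$ cannot be replaced by any exponent below~$1$.
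\end{abstract}

\section{Introduction}

This paper is about the resources that one version of graph neural networks needs in order to imitate another. The answer leads to two subjects of a different flavour: counting the linear pieces of a neural network, and resolving conflicts on a shared communication channel.

\subsection*{Graph Neural Networks}

A message passing graph neural network \cite{Gilmer} maintains a vector of reals, the \emph{state}, at every vertex of its input graph. In each of a fixed number of layers, a vertex obtains one message per neighbour, merges these by taking sums, means, or maxima, and derives a new state from the result. Messages and new states are computed by feedforward neural networks that are the same at all vertices. Following Grohe and Rosenbluth \cite{GR}, we speak of a \emph{1-GNN} if a message is determined by the state of the sender, and of a \emph{2-GNN} if it may also be targeted at the state of the recipient.

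The main theorem of \cite{GR} compares the two versions as devices for computing unary queries. In the \emph{uniform} setting, where one network must handle all graphs, 2-GNNs with \SUM-aggregation are stronger than 1-GNNs with \SUM-aggregation. In the \emph{non-uniform} setting, where the network may depend on the order $n$ of the graph, the versions are equivalent, and they remain so if we insist on polynomial size and bounded depth. The separation gives no rate at which the 1-GNNs must grow, and its separating query becomes computable by a 1-GNN once \MEAN\ is allowed next to \SUM. The equivalence for bounded depth is obtained by way of counting logics, and the polynomial is left unspecified. It is thus consistent with \cite{GR} that targeted messages save a factor $\log\log n$, and also that they save a factor $n^{100}$. Our question is:
\begin{quote}\itshape
How large must a 1-GNN be to do the work of a 2-GNN on graphs of order $n$?
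\end{quote}

The \emph{size} of a GNN is the number of bits needed to list its neurons and nonzero weights, and its \emph{depth} is the total depth of its feedforward networks. We write $\tO(f)$ for $O(f\cdot(\log n)^{O(1)})$. Let $\Qeq$ be the query on unlabelled graphs that selects the vertices having a neighbour of the same degree.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item The query $\Qeq$ is uniformly computed by a two-layer 2-GNN with \SUM-aggregation. Every 1-GNN of depth at most $D$ that computes $\Qeq$ on graphs of order $n$ has
\[
\Omega\left(\frac{n}{D\log n}+\sqrt{\frac{n}{\log n}}\right)
\]
neurons, even if it has real weights and mixes \SUM, \MEAN, and \MAX\ \textup{(Theorem~\ref{thm:lower})}.
\item There is an absolute constant $c$ such that for all $\varepsilon>0$, every query computed on graphs of order $n$ by a 2-GNN of size $s$ and depth $D$ is computed on these graphs by a 1-GNN of size $O_\varepsilon(n^{1+\varepsilon}s^c)$ and depth $O_\varepsilon(D)$ \textup{(Theorem~\ref{thm:general})}.
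\item For every query uniformly computed by a 2-GNN there is a bound $D_0(n)=\tO(1)$ such that for all $D\ge D_0(n)$, the query is computed on graphs of order at most $n$ by a 1-GNN of depth at most $D$ and size
\[
\tO\left(\frac nD+\sqrt n\right)
\]
\textup{(Theorem~\ref{thm:fixed})}.
\end{enumerate}
In \textup{(2)} and \textup{(3)}, the 2-GNN may mix all three aggregations, and the 1-GNN only uses \SUM.
\end{theorem}

So the exponent of $n$ in the cost of replacing a fixed 2-GNN is exactly $1$ for bounded depth and exactly $1/2$ for unrestricted depth. The lower bound counts neurons and the upper bounds count bits, so these exponents are the same whether we measure neurons, nonzero weights, or bits.

Assertion (1) turns the uniform separation of \cite{GR} into a polynomial lower bound for non-uniform networks of any depth. Grohe and Rosenbluth point out the lack of lower bound techniques for such networks. As a by-product, (1) gives a query that no single 1-GNN with all three aggregations computes, as asked for in \cite{GR}. Assertion (2) contains both of their non-uniform equivalences, extends them to every depth bound, and is proved without logic. Assertion (3) shows that the whole trade-off in (1) is optimal, and that no query of a fixed 2-GNN is substantially harder than $\Qeq$.

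\subsection*{Tables and Names}

For the lower bound we construct graphs in which linearly many vertices receive the same aggregated messages from the variable part of the graph, and each has to extract a different bit from them. The following example explains the steps that lead to the upper bounds.

\begin{example}
\leavevmode
\begin{enumerate}
\item To compute $\Qeq$, let every vertex send the one-hot encoding of its degree. The sum of the incoming messages is a \emph{table} with $n$ cells, in which the recipient looks up its own degree. This takes size $\tO(n)$ and bounded depth.
\item Suppose that a vertex has to compare not one, but ten counts with those of its neighbours. The table now has $n^{10}$ cells. Hashing helps, but a random hash function needs about $n^2$ values to avoid all collisions between $n$ states. We therefore tolerate collisions. A vertex can detect whether its hash value collides at any of its neighbours. If it does not, the vertex adopts the value as its \emph{name} and withdraws. The others try again, with fewer competitors. With suitable hash functions, a table of nearly linear length and few rounds suffice on every graph.
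\item To get below linear size, we store $k$ cells as the digits of one number. This is compatible with summation, and reading a digit takes depth about $k$. The resulting size $n/k+k$ is smallest for $k=\sqrt n$. A vertex can now only afford to read a few cells, so it no longer learns the states of all its neighbours. For a fixed 2-GNN, we show that polylogarithmically many cells are enough.
\end{enumerate}
\end{example}

We end the introduction by reviewing related work. Apart from \cite{GR} and the logical characterisation \cite{Grohe} on which it rests, the closest result is that of Rosenbluth and Grohe \cite{RG}: recurrent GNNs with sum aggregation that are given $n$ emulate all message passing algorithms with polynomial overhead. That emulation does not preserve depth. Aamand et al.~\cite{Aamand} simulate a Weisfeiler--Leman step by randomised GNNs of polylogarithmic size and prove a logarithmic lower bound by counting linear regions. Polynomial lower bounds from communication bottlenecks appear, for other tasks and with bounds on precision or memory, in \cite{Loukas,Mishayev,Rohatgi}. Our bottleneck exists only for 1-sided messages, and we put no bound on the precision.

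Several of our tools are borrowed. Layer-by-layer counting of linear pieces and the extraction of digits by deep networks come from the study of VC dimension \cite{BHLM}, and repeated folding of an interval is familiar from \cite{Telgarsky}. Hashing of states and one-hot messages are both used in \cite{GR}. Letting isolated participants withdraw is the principle of conflict resolution on multiple-access channels \cite{KG}. Our hash functions come from the expanders of Guruswami, Umans, and Vadhan \cite{GUV} and, following the selector constructions of \cite{CK,Indyk}, from the dispersers of Ta-Shma, Umans, and Zuckerman \cite{TUZ}.

Section~\ref{sec:prel} fixes the model, and Section~\ref{sec:lower} proves assertion (1). Section~\ref{sec:names} describes the naming procedure, which we apply in Sections~\ref{sec:general} and~\ref{sec:fixed} to prove (2) and (3). The proofs of three routine lemmas are in the appendix.

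\section{Preliminaries}\label{sec:prel}

We let $[m]=\{1,\ldots,m\}$ and $\set m=\{0,\ldots,m-1\}$, and $\Bit(i,x)$ is the coefficient of $2^i$ in the binary expansion of $x$. Logarithms are binary. Graphs are finite, simple, and undirected, and their vertices may carry a fixed number of Boolean labels. Throughout, $n\ge2$ is a bound on the order of the input graph.

\subsection{Feedforward Neural Networks}

A \emph{feedforward neural network} (FNN) is a nonempty sequence of layers $x\mapsto\sigma(Ax+b)$, where $\sigma$ is the identity or $\relu(x)=\max\{0,x\}$, applied coordinatewise. Weights and biases are rational unless we say otherwise. The \emph{neurons} are the output coordinates of the layers, and every layer has at least one. The \emph{depth} is the number of layers. The \emph{size} is the bit length of a description that lists the inputs and neurons and, for each neuron, its bias and its nonzero incoming weights with their sources. Listing the zero weights too would change the size at most polynomially, but the exponents in our upper bounds refer to the convention just stated.

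FNNs compute the minimum and maximum of two numbers. They can be run side by side, and values can be carried past a layer, because $x=\relu(x)-\relu(-x)$. For an integer $y$, the number $\relu(y)-\relu(y-1)$ is the truth value of $y\ge1$. Hence Boolean circuits and threshold circuits translate to FNNs with a polynomial increase in size and a constant-factor increase in depth. Parity, comparison, iterated addition, multiplication, and division with remainder of binary numbers have threshold circuits of polynomial size and bounded depth \cite{CSV,HAB}.

\begin{lemma}\label{lem:binary}
Let $b\ge2$ be a power of two and $t\ge1$. Some FNN of depth $O(t)$ and size $(bt)^{O(1)}$ maps every $x\in\set{b^t}$, given as a single real, to its binary representation.
\end{lemma}

\begin{lemma}\label{lem:signs}
For affine functions $f_1,\ldots,f_m:\Real^r\to\Real$, the set $\{i\in[m]\mid f_i(z)\ge0\}$ takes at most $(m+1)^r$ values as $z$ ranges over $\Real^r$.
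\end{lemma}

\subsection{Graph Neural Networks and Queries}

A GNN is a sequence of layers, each given by FNNs $\msg$ and $\comb$. The initial state of a vertex is its vector of labels. If the states before a layer are $x_v$, the message from $w$ to its neighbour $v$ is $\msg(x_w)$ in a 1-GNN and $\msg(x_v,x_w)$ in a 2-GNN. Each coordinate of the incoming messages is aggregated by \SUM, \MEAN, or \MAX, with value $0$ if there are no neighbours. The choice may differ from coordinate to coordinate and from layer to layer. The new state of $v$ is $\comb(x_v,y_v)$, where $y_v$ is the aggregated vector.

Size, depth, and number of neurons of a GNN are summed over all its FNNs. Its \emph{message dimension} is the sum of the output dimensions of its message functions. Both the depth and the message dimension are at most the number of neurons, which is at most the size. A computation that a vertex performs on its own state is called \emph{local}. It can be appended to the preceding combination function, after adding an initial layer if necessary.

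A \emph{query} $\CQ$ assigns a set $\CQ(G)\subseteq V(G)$ to every graph $G$ in an isomorphism-invariant way. As in \cite{GR}, a GNN \emph{computes} $\CQ$ on $G$ if its final state is a single number, which is at least $3/4$ on $\CQ(G)$ and at most $1/4$ elsewhere. It computes $\CQ$ \emph{uniformly} if it does so on all graphs.

A \emph{step} of a GNN is an FNN layer or an aggregation. In a \emph{$\tau$-rounded run}, every number produced by a step may be altered by up to $2^{-\tau}$ before the run continues.

\begin{lemma}\label{lem:round}
For every 2-GNN of size $s$ and every $n$ there is an integer $\tau=O(s^2+s\log n)$ such that in all $\tau$-rounded runs on graphs of order at most $n$, every number has absolute value less than $2^\tau$ and differs by at most $1/8$ from its value in the exact run.
\end{lemma}

To compute the same query as a 2-GNN, it is therefore enough to carry out some $\tau$-rounded run and compare the output with $1/2$. We call the multiples of $2^{-\tau}$ of absolute value less than $2^\tau$ \emph{fixed-point numbers} and store them as strings of $2\tau+1$ bits.

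\section{Lower Bounds}\label{sec:lower}

Recall that
\[
\Qeq(G)=\{v\in V(G)\mid \deg(v)=\deg(w)\text{ for some neighbour $w$ of $v$}\}.
\]
A 2-GNN obtains the degrees in its first layer by summing the message $1$. In the second layer it uses $\msg(x,y)=\relu(1-|x-y|)$ and outputs the minimum of $1$ and the sum of the messages. This computes $\Qeq$ uniformly.

\begin{theorem}\label{thm:lower}
Let $n\ge4$, and let $\FN$ be a 1-GNN with real weights, $N$ neurons, depth $D$, and message dimension $r$ that computes $\Qeq$ on graphs of order $n$. Then
\begin{equation}\label{eq:lower}
2Dr\log(n^2N)\ge\lfloor n/4\rfloor .
\end{equation}
Consequently, $N=\Omega\big(n/(D\log n)+\sqrt{n/\log n}\big)$.
\end{theorem}

\begin{proof}
Let $k=\lfloor n/4\rfloor$. For $T\subseteq[k]$, the graph $G_T$ has vertices $u_i,a_i,w_i,b_i$ for $i\in[k]$, a further $n-4k$ isolated vertices, and the edges
\[
u_iw_j\quad(i,j\in[k]),\qquad u_ia_j\quad(j\le i),\qquad w_ib_j\quad(j\le i,\ i\in T).
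\]
We have $\deg(u_i)=k+i$ and $\deg(a_i)\le k$. The degree of $w_i$ is $k+i$ if $i\in T$ and $k$ otherwise. Thus
\begin{equation}\label{eq:GT}
u_i\in\Qeq(G_T)\iff i\in T.
\end{equation}

The subgraph induced by $X=\{u_i,a_i\mid i\in[k]\}$ does not depend on $T$. Number the message coordinates of all layers from $1$ to $r$. For $z\in\Real^r$, the \emph{$z$-run} is the run of $\FN$ on this subgraph with one modification. If $u_i$ receives the numbers $y_1,\ldots,y_i$ from $a_1,\ldots,a_i$ in coordinate $j$, then its aggregated value is
\[
z_j+y_1+\dots+y_i,\qquad\frac{z_j+y_1+\dots+y_i}{k+i},\qquad\text{or}\qquad\max\{z_j,y_1,\ldots,y_i\},
\]
according to whether the coordinate uses \SUM, \MEAN, or \MAX. Let $\Phi(z)$ be the set of all $i$ such that the output at $u_i$ in the $z$-run is at least $1/2$.

\begin{claim}
Every $T\subseteq[k]$ is a value of $\Phi$.
\end{claim}

In the run of $\FN$ on $G_T$, each of $w_1,\ldots,w_k$ sends the same message to all the $u_i$, since $\FN$ is a 1-GNN. Let $z_j$ be the maximum of the $k$ numbers they send in coordinate $j$ if this coordinate uses \MAX, and their sum otherwise. By induction on the layers, the $z$-run agrees on $X$ with the run on $G_T$. So $\Phi(z)=T$ by \eqref{eq:GT}.

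\begin{claim}
$\Phi$ takes at most $(n^2N)^{2Dr}$ values.
\end{claim}

We follow the $z$-run step by step and maintain a partition of $\Real^r$ such that, on each part, every number computed so far is an affine function of $z$. Initially there is one part. Fix a part and consider the next step.

If it is an FNN layer, the arguments of its activation function at the vertices of $X$ are at most $2kN$ affine functions of $z$. If it is an aggregation, consider for each of its at most $N$ coordinates $j$ the pairwise differences between $z_j$ and the $2k$ numbers sent by the vertices of $X$. These are at most $2k(2k+1)N$ affine functions. In either case we have fewer than $n^2N$ functions, and we split the part according to which of them are nonnegative. On each new part, the branch taken by every $\relu$ and an argument attaining every maximum are fixed, so the results of the step are affine. By Lemma~\ref{lem:signs}, the part splits into at most $(n^2N)^r$ pieces.

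A last split of this kind, comparing the $k$ outputs with $1/2$, makes $\Phi$ constant on every part. There are $D$ FNN layers and at most $D/2$ aggregations, so there are at most $2D$ splits. This proves the claim.

The two claims give $2^k\le(n^2N)^{2Dr}$, which is \eqref{eq:lower}. The final assertion is clear if $N\ge n$. Otherwise $\log(n^2N)\le3\log n$, and from $r,D\le N$ we get $N^2\ge DN\ge k/(6\log n)$.
\end{proof}

\begin{corollary}
No 1-GNN computes $\Qeq$ uniformly, even with real weights and all three aggregations. If a fixed 1-GNN layer is repeated $t(n)$ times, between fixed initial and final layers, to compute $\Qeq$ on graphs of order $n$, then $t(n)=\Omega(\sqrt{n/\log n})$.
\end{corollary}

The separation in \cite{GR} also covers the logistic function. For such activations, our graphs still give a polynomial bound, with a smaller exponent.

\begin{theorem}\label{thm:sigmoid}
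Suppose that a 1-GNN with real weights, which may also use the logistic function and $\tanh$ as activations, computes $\Qeq$ on graphs of order $n$. Then the total number $s$ of its neurons and nonzero weights is $\Omega(n^{1/8})$.
\end{theorem}

\begin{proof}
In $G_T$, delete the vertices $a_j$ and give each $u_i$ its own $i$ leaves. We can reach order $n$ with $k=\Theta(\sqrt n)$, and \eqref{eq:GT} and Claim~1 remain valid. In the $z$-run, all leaves of $u_i$ have the same state. So whether $i\in\Phi(z)$ can be decided from the input $(i,k)$ and $d=O(s)$ real parameters, namely $z$ and the weights and biases, by $t=O(s)$ arithmetic operations, comparisons, and evaluations of $\exp$. A class of Boolean functions computed in this way has VC dimension $O(t^2d^2)$ \cite[Theorem~8.14]{AB}. By Claim~1, the $k$ inputs are shattered. Hence $k=O(s^4)$.
\end{proof}

\section{Tables and Names}\label{sec:names}

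All 1-GNNs constructed from now on use only \SUM, and they work on all graphs of order at most~$n$.

\subsection{Table Operations}

In a \emph{table operation} with $M$ addresses and radius $\rho\in\{1,2\}$, every vertex $w$ holds a \emph{flag} $e(w)\in\{0,1\}$, a \emph{write address} $\alpha(w)\in\set M$, and a \emph{read address} $\beta(w)\in\set M$, with the addresses in binary. The result at $v$ is the number of walks of length $\rho$ from $v$ to a vertex $w$ with $e(w)=1$ and $\alpha(w)=\beta(v)$. It is at most $n^2$.

Let $\dist(\alpha,a)$ be the Hamming distance between the binary representations of $\alpha$ and $a$. For fixed $a$, it is an affine function of the bits of $\alpha$.

\begin{lemma}\label{lem:table}
A table operation with $M$ addresses can be performed by a 1-GNN of depth $O(1)$ and size $O(M(\log Mn)^{O(1)})$.
\end{lemma}

\begin{proof}
The message of $w$ has the entry $\relu(e(w)-\dist(\alpha(w),a))$ for each $a\in\set M$. This is $e(w)$ for $a=\alpha(w)$ and $0$ otherwise. If $\rho=2$, every vertex sends the sum it has received in a second layer. From the final sum $(z_a)_{a\in\set M}$, vertex $v$ computes
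\[
\sum_{a\in\set M}\relu\big(z_a-n^2\dist(\beta(v),a)\big)=z_{\beta(v)}.\qedhere
\]
\end{proof}

\subsection{The Naming Procedure}

Suppose that every vertex $w$ holds a \emph{key} $\kappa(w)\in\{0,1\}^\ell$. Call two vertices \emph{siblings} if they have a common neighbour. A \emph{naming} for $\kappa$ gives each vertex a name in such a way that siblings with the same name have the same key. Vertices with the same key need not get the same name.

Consider a family of functions $h_1,\ldots,h_q:\{0,1\}^\ell\to\set M$. We say that $h_j$ \emph{isolates} $x$ in a set $K\ni x$ if $h_j(x')\ne h_j(x)$ for all $x'\in K\setminus\{x\}$. Let $\partial K$ be the set of those $x\in K$ that no $h_j$ isolates in $K$. The family is \emph{$(n,R)$-peeling} if $\partial^RK=\emptyset$ whenever $|K|\le n$.

Given such a family, the \emph{naming procedure} runs for $R$ rounds. Initially, all vertices are active. In round $t$, an index $j$ is \emph{free} for an active vertex $w$ if no active sibling $w'$ of $w$ satisfies
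\[
h_j(\kappa(w'))=h_j(\kappa(w))\quad\text{and}\quad\kappa(w')\ne\kappa(w).
\]
If $w$ has a free index, it chooses the least one, takes the name $(t,j,h_j(\kappa(w)))$, and becomes inactive at the end of the round.

\begin{lemma}\label{lem:naming}
On graphs of order at most $n$, the procedure computes a naming with $RqM$ possible names. Once the hash values are known, a round consists of $2q\ell$ mutually independent table operations with $M$ addresses and local computations of bounded depth and of size polynomial in $q$, $\ell$, and $\log(RM)$.
\end{lemma}

\begin{proof}
Let $K_t$ be the set of keys of the vertices that are active after round $t$, so $|K_0|\le n$. If $h_j$ isolates $x$ in $K_{t-1}$, then $j$ is free in round $t$ for every active vertex with key $x$. Hence $K_t\subseteq\partial K_{t-1}$. As $\partial$ is monotone under inclusion, $K_R\subseteq\partial^RK_0=\emptyset$, and every vertex gets a name. Two siblings with the same name $(t,j,a)$ were both active in round $t$, both have $h_j$-value $a$, and $j$ was free for them. So their keys are equal.

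To implement a round, we perform a table operation of radius $2$ for each $j\in[q]$, $i\in[\ell]$, and $b\in\{0,1\}$. Both addresses of a vertex $w$ are $h_j(\kappa(w))$, and its flag is set if it is active and $\kappa(w)_i=b$. The index $j$ is free for $w$ exactly if, for every $i$, the operation with $b=1-\kappa(w)_i$ returns $0$ at $w$. After testing the results for zero, a Boolean circuit of bounded depth and polynomial size selects the least free index and records the name.
\end{proof}

\section{Simulating Arbitrary 2-GNNs}\label{sec:general}

\begin{theorem}\label{thm:general}
There is an absolute constant $c$ with the following property. Let $\varepsilon>0$, and let $\FN$ be a 2-GNN of size $s$ and depth $D$ that computes a query on some class of graphs of order at most $n$. Then a 1-GNN with \SUM-aggregation, size $O_\varepsilon(n^{1+\varepsilon}s^c)$, and depth $O_\varepsilon(D)$ computes the query on this class.
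\end{theorem}

\subsection{Names in Bounded Depth}

We need a family that peels in a constant number of rounds. It is supplied by the following expansion theorem.

\begin{theorem}[{\cite[Theorem~3.3]{GUV}}]\label{thm:guv}
Let $E$ be an irreducible polynomial of degree $g$ over $\FF_q$, and let $m,t$ be positive integers. For $y\in\FF_q$ and a polynomial $f$ over $\FF_q$ of degree less than $g$, let
\[
h_y(f)=\big((f^{t^i}\bmod E)(y)\big)_{i\in\set m}\in\FF_q^m .
\]
Every set $K$ of at most $t^m$ such polynomials satisfies
$\sum_{y\in\FF_q}|h_y(K)|\ge\big(q-(g-1)(t-1)m\big)|K|$.
\end{theorem}

In the rest of this section, the constants hidden in exponents $O(1)$ and $O(1/m)$ are absolute.

\begin{lemma}\label{lem:fastnames}
Let $m\ge2$, let $g$ be a power of two that is sufficiently large in terms of $m$, and let $n=g^{m^2}$. For keys of length $\ell\le n$, a naming with $n^{1+O(1/m)}$ possible names can be computed by a 1-GNN of depth $O_m(1)$ and size $\ell\cdot n^{1+O(1/m)}$.
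\end{lemma}

\begin{proof}
Suppose first that $\ell\le g$. View keys as polynomials of degree less than $g$ with coefficients $0$ and $1$, and apply Theorem~\ref{thm:guv} with $t=g^m$ and $q=g^{m+3}$. The functions $h_y$ have $M=q^m=n^{1+3/m}$ possible values. Let $K$ be a set of at most $n=t^m$ keys. At most $2(|K|-|h_y(K)|)$ of them are not isolated by $h_y$. Summing over $y$, we obtain for $g\ge\max\{4,m\}$
\[
|\partial K|\le\frac{2gtm}{q}|K|\le\frac{2}{g}|K|\le\frac{|K|}{\sqrt g}.
\]
Thus the family is $(n,R)$-peeling for $R=2m^2+1$.

Since $t$ and $q$ are powers of two, each $h_y$ is $\FF_2$-linear, an observation due to Cheraghchi \cite{Cheraghchi}. Every bit of a hash value is therefore a parity of bits of the key, and can be computed in bounded depth and size $g^{O(1)}$. Each of $g,q,R,\log n$ is at most $n^{O(1/m)}$. By Lemmas~\ref{lem:table} and~\ref{lem:naming}, with the table operations of a round running in parallel, the naming procedure has depth $O_m(1)$ and size $n^{1+O(1/m)}$. It uses $RqM=n^{1+O(1/m)}$ names. These have $O(\log n)$ bits, which is at most $\sqrt g/2$ for large $g$.

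If $\ell>g$, cut the keys into blocks of at most $g$ bits and compute a naming for each block position, in parallel. Let the new key of a vertex be the concatenation of its names. Siblings with equal new keys have equal old keys, so a naming for the new keys is one for the old keys. The new length is at most $\lceil\ell/g\rceil\sqrt g/2\le\ell/\sqrt g$. After at most $2m^2$ repetitions we are in the first case.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

We may assume $\varepsilon\le1$. Let $m$ be a constant, chosen at the end. Replace $n$ by the least number $g^{m^2}\ge\max\{n,s^4\}$ in which $g$ is a power of two that is sufficiently large in terms of $m$. This increases $n$ by a factor $O_m(s^4)$, and hence $n^{1+\varepsilon}$ by a factor $O_m(s^8)$, which is harmless.

Take $\tau$ from Lemma~\ref{lem:round}. We simulate the run of $\FN$ in which the results of every step are rounded to fixed-point numbers. A state $x_w$ is then a string of $\ell\le s(2\tau+1)=O(s^3+s^2\log n)$ bits, and $\ell\le n$ because $s\le n^{1/4}$ and $g$ is large. A rounded FNN layer amounts to multiplications, iterated additions, a division by the common denominator of the weights, and a comparison. So it has threshold circuits of bounded depth and size $(s\tau)^{O(1)}$. A layer of $\FN$ is simulated in four phases.

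\begin{enumerate}
\item Using the states as keys, compute a naming $\nu$ by Lemma~\ref{lem:fastnames}.
\item For every possible name $a$, vertex $w$ sends a block of $\ell+1$ bits, which is $(1,x_w)$ if $\nu(w)=a$ and zero otherwise. These bits are computed as in Lemma~\ref{lem:table}. The neighbours of $v$ with name $a$ are siblings, so they have a common state $y_a$. If there are $c_a$ of them, then $v$ receives the block $(c_a,c_ay_a)$. It recovers $y_a$ by replacing all positive entries of $c_ay_a$ by $1$, and it converts $c_a$ to binary by Lemma~\ref{lem:binary} with $b=g$ and $t=m^2$.
\item In parallel for all $a$, vertex $v$ evaluates the rounded message function on $(x_v,y_a)$. Results with $c_a=0$ are marked as absent. Now $v$ knows the messages it would receive in the simulated run, with their multiplicities.
\item Vertex $v$ computes its degree $\sum_ac_a$ and, in each coordinate, the sum of the results weighted by the $c_a$ and the maximum of those that are present. For this it uses trees of fan-in $g$ and height $O(m^2)$, whose nodes are threshold circuits of bounded depth and size $(g\tau)^{O(1)}$. Means are obtained by dividing by the degree and rounding. If the degree is $0$, all aggregated values are set to $0$. Finally, $v$ evaluates the rounded combination function.
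\end{enumerate}

If the two FNNs of the simulated layer have total depth $D'$, the four phases have depth $O_m(1)+O(D')$. The first phase has size $\ell n^{1+O(1/m)}$, and the others have size $(gs\tau)^{O(1)}$ per possible name. Summing over the layers gives depth $O_m(D)$ and size $O_m(n^{1+O(1/m)}s^{O(1)})$. It remains to choose $m$ so large that the exponent of $n$ is at most $1+\varepsilon$.\qed

\begin{corollary}
For every function $D(n)\ge1$, polynomial-size families of 1-GNNs of depth $O(D(n))$ compute the same queries as polynomial-size families of 2-GNNs of depth $O(D(n))$.
\end{corollary}

\section{Simulating a Fixed 2-GNN}\label{sec:fixed}

In this section, all hidden constants, including those in $\tO$, may depend on the simulated 2-GNN.

\begin{theorem}\label{thm:fixed}
Let $\CQ$ be uniformly computed by a 2-GNN. For every $n$ and every power of two $k\le\sqrt n$, there is a 1-GNN with \SUM-aggregation, depth $\tO(k)$, and size $\tO(n/k)$ that computes $\CQ$ on graphs of order at most $n$.
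\end{theorem}

To deduce Theorem~\ref{thm:main}(3), write the depth bound as $kD_0(n)$ and take the largest power of two $k\le\min\{D/D_0(n),\sqrt n\}$.

\subsection{Packed Tables}

A \emph{short program} operates on $\tO(1)$ bits at each vertex. It is a sequence of $\tO(1)$ instructions, which is independent of the input graph. Each instruction is either a local Boolean circuit of size $\tO(1)$ or a table operation with $\tO(n)$ addresses whose result is returned in binary.

\begin{lemma}\label{lem:packed}
For every power of two $k\le\sqrt n$, a short program can be executed by a 1-GNN of depth $\tO(k)$ and size $\tO(n/k)$.
\end{lemma}

\begin{proof}
Carrying the $\tO(1)$ stored bits through depth $\tO(k)$ costs size $\tO(k)$, and $k\le n/k$. So it suffices to implement one table operation within the stated bounds. We may assume that $k$ divides the number $M$ of addresses. Let $B$ be the power of two with $2n^2<B\le4n^2$, and let $Z=B^k=2^\mu$, so $\mu=O(k\log n)$. We shall use $\tO(1)$ \emph{long} weights and biases, of $O(\mu)$ bits each. All others have $\tO(1)$ bits.

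\smallskip\noindent\emph{Shifting.}
For a bit $e$ and $0\le x\le Z^2$ we have $ex=\relu(x-Z^2(1-e))$. Given $j\in\set k$ in binary, we multiply a number by $B^{j}$ or by $B^{-j}$ through the updates
\[
x\mapsto(1-\Bit(i,j))\,x+\Bit(i,j)\,B^{\pm2^i}x\qquad(i\in\set{\log k}).
\]
If the initial and the final value lie between $0$ and $Z$, then all numbers multiplied by a bit lie between $0$ and $Z^2$. Such a shift takes $O(\log n)$ layers and long weights.

\smallskip\noindent\emph{Writing and selecting a block.}
Write the addresses as $\alpha=k\alpha_1+\alpha_0$ and $\beta=k\beta_1+\beta_0$ with $\alpha_0,\beta_0\in\set k$. A vertex with flag $e$ computes $eB^{\alpha_0}$ by a shift and sends the vector with entries
\[
\relu\big(eB^{\alpha_0}-Z\dist(\alpha_1,a)\big)\qquad(a\in\set{M/k}).
\]
It first computes $Zb$ and $Z(1-b)$ for each bit $b$ of $\alpha_1$. Every term $Z\dist(\alpha_1,a)$ is a sum of $O(\log n)$ of these numbers, so the $M/k$ entries need no further long weights. For radius $2$, the received sum is sent once more.

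The final sum at $v$ has entries $z_a=\sum_{j\in\set k}c_{ka+j}B^j<Z$, where $c_\gamma\le n^2<B/2$ is the result that $v$ should obtain for the read address $\gamma$. In the same way as above, $v$ computes
\[
y=\sum_{a\in\set{M/k}}\relu\big(z_a-Z\dist(\beta_1,a)\big)=z_{\beta_1}
\]
and discards the $z_a$. Vectors of dimension $M/k$ thus occur in only $O(1)$ FNN layers, with $O(\log n)$ nonzero weights per entry.

\smallskip\noindent\emph{Reading a digit.}
Let $P=B^j$ for some $0\le j\le k$. Starting from $(y,Z,P)$, apply the map
\begin{equation}\label{eq:fold}
(x,p,P)\mapsto\big(\min\{x,p-1-x\},\ \max\{p/2,P\},\ P\big)
\end{equation}
$\mu$ times. We claim that the first component ends up as $y\bmod P$.

Put $y_\mu=y$ and $y_i=\min\{y_{i+1},2^{i+1}-1-y_{i+1}\}$ for $0\le i<\mu$. Of two complementary $(i+1)$-bit numbers, the smaller is the one with leading bit $0$. Downward induction therefore shows that
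\[
y_i=\begin{cases}
y\bmod 2^i&\text{if }\Bit(i,y)=0,\\
2^i-1-(y\bmod 2^i)&\text{if }\Bit(i,y)=1.
\end{cases}
\]
If $P=1$, the iteration ends with $y_0=0$, as claimed. If $P=2^{i+1}$, the first $\mu-i$ applications of \eqref{eq:fold} use $p=2^\mu,\ldots,2^{i+1}$ and produce $y_i$. From then on $p=P$, and $y_i<P/2$ is left unchanged. Bit $i$ of $y$ is the leading bit of a base-$B$ digit, and it is $0$ since all digits are less than $B/2$. Hence $y_i=y\bmod2^i=y\bmod P$, which proves the claim.

Vertex $v$ computes $B^{\beta_0}$ by a shift, and applies the claim twice to get
\[
(y\bmod B^{\beta_0+1})-(y\bmod B^{\beta_0})=c_\beta B^{\beta_0}.
\]
Another shift yields $c_\beta$, which is converted to binary by Lemma~\ref{lem:binary} with $b=2$. The map \eqref{eq:fold} is computed by a fixed FNN, so reading a digit takes depth and size $\tO(k)$. Altogether, the depth is $\tO(k)$ and the size is $\tO(M/k+k)=\tO(n/k)$.
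\end{proof}

\subsection{Counting Neighbours}

For short programs we need a peeling family whose range exceeds $n$ by only a polylogarithmic factor. We derive it from explicit dispersers with logarithmic seed length and logarithmic entropy loss, by the argument used for selectors in \cite{CK,Indyk}. The following weak form of the disperser theorem is sufficient.

\begin{theorem}[\cite{TUZ}]\label{thm:tuz}
For every $\ell\ge2$ there are $d=\ell^{O(1)}$ and, for $0\le i\le\ell$, functions $\Gamma_i:\{0,1\}^\ell\times[d]\to\set{M_i}$ with $M_i\ge2^i/d$, computable by Boolean circuits of size $\ell^{O(1)}$, such that $|\Gamma_i(K\times[d])|\ge M_i/2$ for all $K\subseteq\{0,1\}^\ell$ with $|K|\ge2^i$.
\end{theorem}

\begin{lemma}\label{lem:shortnames}
For keys of length $\ell=O(\log n)$, a short program computes a naming with $\tO(n)$ possible names. It does so by running the naming procedure for $\tO(1)$ rounds with $\tO(1)$ hash functions, each of which has Boolean circuits of size $\tO(1)$.
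\end{lemma}

\begin{proof}
We may assume $\ell\ge2$. Read keys as numbers in $\set{2^\ell}$ and take the functions
\[
x\mapsto\big(\Gamma_i(x,y),\ x\bmod p\big),
\]
where $i\le\min\{\ell,\log n\}$, $y\in[d]$, and $p$ is one of the first $8d^2\ell$ primes. Theorem~\ref{thm:tuz}, applied to a set of $2^i$ keys, forces $M_i\le2^{i+1}d$. So these are $\tO(1)$ functions with $\tO(n)$ values and circuits of size $\tO(1)$.

Let $1\le|K|\le n$, and choose $i$ with $2^i\le|K|<2^{i+1}$. Call $a\in\set{M_i}$ \emph{light} if it has at least one and at most $8d^2$ preimages in $K\times[d]$ under $\Gamma_i$. At most $|K|d/(8d^2)\le M_i/4$ values have more preimages, so at least $M_i/4$ values are light. A key has at most $d$ images. Hence at least $M_i/(4d)\ge|K|/(8d^2)$ keys $x\in K$ have a $y$ for which $\Gamma_i(x,y)$ is light.

For such $x$ and $y$, fewer than $8d^2$ other keys $x'\in K$ satisfy $\Gamma_i(x',y)=\Gamma_i(x,y)$, and each difference $x-x'$ has fewer than $\ell$ prime divisors. One of our primes divides none of these differences, and the corresponding function isolates $x$. It follows that $|\partial K|\le(1-\frac1{8d^2})|K|$. The family is thus $(n,R)$-peeling for some $R=O(d^2\log n)$, and Lemma~\ref{lem:naming} applies.
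\end{proof}

\begin{lemma}\label{lem:count}
Suppose that every vertex $w$ holds a flag $e(w)$. Short programs can compute the following numbers at all vertices $v$.
\begin{enumerate}
\item Given keys $\kappa(w),\kappa'(w)$ of length $O(\log n)$ at all vertices $w$: the number of flagged neighbours $w$ of $v$ with $\kappa(w)=\kappa'(v)$.
\item Given integers $A_i(w),A'_i(w)$ of absolute value $n^{O(1)}$ at all vertices $w$, for $i\in[m]$ with $m$ constant: the number of flagged neighbours $w$ of $v$ with $A_i(w)<A'_i(v)$ for all $i\in[m]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), compute a naming for $\kappa$ by Lemma~\ref{lem:shortnames}. Every neighbour of $v$ with key $\kappa'(v)$ has exactly one of the $\tO(1)$ names $(t,j,h_j(\kappa'(v)))$. For each pair $(t,j)$ we perform table operations of radius $1$ in which every vertex writes to its own name and $v$ reads the name just mentioned. With the flags $e(w)$, vertex $v$ learns the number $c$ of its flagged neighbours with this name. They all have the same key $x$. With the flags $e(w)\kappa(w)_i$, it learns $cx_i$ for each bit position $i$. If $c>0$, it can thus check whether $x=\kappa'(v)$, and in that case it adds $c$ to its count.

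For (2), add a common constant so that all numbers lie in $\set{2^\lambda}$ with $\lambda=O(\log n)$. We have $a<a'$ exactly if there is a position $j\in\set\lambda$ with
\[
\lfloor a/2^{j+1}\rfloor=\lfloor a'/2^{j+1}\rfloor,\qquad\Bit(j,a)=0,\qquad\Bit(j,a')=1,
\]
and this position is then unique. For each of the $\lambda^m=\tO(1)$ tuples $(j_1,\ldots,j_m)$, apply (1) with the keys
\[
\kappa(w)=\big(\lfloor A_i(w)/2^{j_i+1}\rfloor\big)_{i\in[m]},\qquad
\kappa'(v)=\big(\lfloor A'_i(v)/2^{j_i+1}\rfloor\big)_{i\in[m]},
\]
where $w$ keeps its flag only if $\Bit(j_i,A_i(w))=0$ for all $i$. Vertex $v$ adds up the results for the tuples with $\Bit(j_i,A'_i(v))=1$ for all $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

Let $\FN$ be a 2-GNN that computes $\CQ$ uniformly. Its size is constant, so Lemma~\ref{lem:round} gives $\tau=O(\log n)$. We simulate the run in which only the aggregated values and the new states are rounded to fixed-point numbers. By Lemma~\ref{lem:packed}, it is enough to do so by a short program. The combination functions and the final comparison with $1/2$ have Boolean circuits of size $\tO(1)$. What remains is to aggregate a single coordinate $f(x_v,x_w)$ of a message function over the neighbours $w$ of $v$.

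An \emph{activation pattern} $\pi$ specifies, for each $\relu$ neuron of the message function, whether its argument is positive. There are $O(1)$ patterns, and every pair $(x,y)$ of states has exactly one. The pairs with pattern $\pi$ are described by a constant number of strict or weak affine inequalities, and on these pairs $f$ is affine. All coefficients are rational constants. Let $C$ be a common denominator for all patterns, and multiply everything by $C2^\tau$. For fixed-point states, all terms become integers of absolute value $n^{O(1)}$.

Between integers, a weak inequality becomes strict by adding $1$ to the larger side. Separating the terms in $x$ from those in $y$, we can therefore write the condition that $(x,y)$ has pattern $\pi$ as
\begin{equation}\label{eq:pattern}
A_{\pi,i}(y)<A'_{\pi,i}(x)\qquad(i\in[m])
\end{equation}
for a constant $m$. Under this condition,
\[
C2^\tau f(x,y)=F_\pi(y)+F'_\pi(x).
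\]
The functions $A_{\pi,i},A'_{\pi,i},F_\pi,F'_\pi$ take integer values of absolute value $n^{O(1)}$ and have Boolean circuits of size $\tO(1)$. By moving a constant from $F'_\pi$ to $F_\pi$, we make $F_\pi$ nonnegative.

By Lemma~\ref{lem:count}(2), vertex $v$ can compute the number $c_\pi$ of neighbours $w$ for which $(x_v,x_w)$ has pattern $\pi$. Using the flags $\Bit(j,F_\pi(x_w))$ for the $O(\log n)$ bit positions $j$, it can also compute the number $c_{\pi,j}$ of these neighbours for which this bit is $1$. Then
\[
C2^\tau\sum_{w\text{ adjacent to }v}f(x_v,x_w)=\sum_\pi\Big(c_\pi F'_\pi(x_v)+\sum_j2^jc_{\pi,j}\Big),
\qquad\deg(v)=\sum_\pi c_\pi .
\]
If the degree is $0$, the aggregated value is $0$. Otherwise, these identities give the rounded values of \SUM\ and \MEAN.

For \MAX, suppose that each vertex $v$ holds an integer $\theta(v)$ of absolute value $n^{O(1)}$. Add the inequality
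\[
-F_\pi(x_w)<F'_\pi(x_v)-\theta(v)+1
\]
to \eqref{eq:pattern} and apply Lemma~\ref{lem:count}(2) for every $\pi$. This tells $v$ whether $C2^\tau f(x_v,x_w)\ge\theta(v)$ for some neighbour $w$. All vertices can thus find their maxima by simultaneous binary searches with $O(\log n)$ such tests.

We have used Lemma~\ref{lem:count} only $O(\log n)$ times for each of the constantly many message coordinates of $\FN$. Hence the whole simulation is a short program.\qed

\section{Conclusions}

We have measured the advantage of targeted messages. On graphs of order $n$, a constant-size 2-GNN can do the work of a 1-GNN of nearly linear size if the depth is bounded, and of size $\sqrt n$, up to polylogarithmic factors, if it is not. It cannot do more. The same simple query is extremal along the entire trade-off, and neither real weights nor additional \MEAN\ and \MAX\ aggregations change the exponents.

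Our bounds leave three gaps. For bounded depth, we do not know whether the factor $n^{\varepsilon}$ can be replaced by a polylogarithmic one. For the logistic function, we have no upper bound matching Theorem~\ref{thm:sigmoid}. Finally, the proof of Theorem~\ref{thm:fixed} enumerates activation patterns, so its cost is exponential in the size $s$ of the simulated network. Is size $n^{1/2+\varepsilon}s^{O(1)}$ attainable when the depth is unrestricted?

\begin{thebibliography}{99}\small
\bibitem{Aamand} A.~Aamand, J.~Y.~Chen, P.~Indyk, S.~Narayanan, R.~Rubinfeld, N.~Schiefer, S.~Silwal, and T.~Wagner. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. \emph{NeurIPS}, 2022.
\bibitem{AB} M.~Anthony and P.~L.~Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{BHLM} P.~L.~Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20, 2019.
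\bibitem{CSV} A.~K.~Chandra, L.~Stockmeyer, and U.~Vishkin. Constant depth reducibility. \emph{SIAM J. Comput.} 13(2), 1984.
\bibitem{Cheraghchi} M.~Cheraghchi. \emph{Applications of Derandomization Theory in Coding}. PhD thesis, EPFL, 2010. arXiv:1107.4709.
\bibitem{CK} B.~S.~Chlebus and D.~R.~Kowalski. Almost optimal explicit selectors. \emph{FCT}, 2005.
\bibitem{Gilmer} J.~Gilmer, S.~S.~Schoenholz, P.~F.~Riley, O.~Vinyals, and G.~E.~Dahl. Neural message passing for quantum chemistry. \emph{ICML}, 2017.
\bibitem{Grohe} M.~Grohe. The descriptive complexity of graph neural networks. \emph{LICS}, 2023.
\bibitem{GR} M.~Grohe and E.~Rosenbluth. Are targeted messages more effective? \emph{LICS}, 2024.
\bibitem{GUV} V.~Guruswami, C.~Umans, and S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM} 56(4), 2009.
\bibitem{HAB} W.~Hesse, E.~Allender, and D.~A.~M.~Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. \emph{J. Comput. Syst. Sci.} 65(4), 2002.
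\bibitem{Indyk} P.~Indyk. Explicit constructions of selectors and related combinatorial structures, with applications. \emph{SODA}, 2002.
\bibitem{KG} J.~Koml\'os and A.~G.~Greenberg. An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels. \emph{IEEE Trans. Inf. Theory} 31(2), 1985.
\bibitem{Loukas} A.~Loukas. What graph neural networks cannot learn: depth vs width. \emph{ICLR}, 2020.
\bibitem{Mishayev} Y.~Mishayev, Y.~Sverdlov, T.~Amir, and N.~Dym. Short-range oversquashing. arXiv:2511.20406, 2025.
\bibitem{Rohatgi} D.~Rohatgi, T.~Marwah, Z.~C.~Lipton, J.~Lu, A.~Moitra, and A.~Risteski. Towards characterizing the value of edge embeddings in graph neural networks. arXiv:2410.09867, 2024.
\bibitem{RG} E.~Rosenbluth and M.~Grohe. Repetition makes perfect: recurrent graph neural networks match message-passing limit. arXiv:2505.00291, 2025.
\bibitem{TUZ} A.~Ta-Shma, C.~Umans, and D.~Zuckerman. Lossless condensers, unbalanced expanders, and extractors. \emph{Combinatorica} 27(2), 2007.
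\bibitem{Telgarsky} M.~Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\end{thebibliography}

\appendix

\section{Details omitted from Section~\ref{sec:prel}}

\begin{proof}[Proof of Lemma~\ref{lem:binary}]
Let $x\in\set{b^{j+1}}$. In parallel for $a=0,\ldots,b$, compute the truth value of $x\ge ab^j$. The differences of consecutive values form the one-hot encoding of the digit $\lfloor x/b^j\rfloor$. The digit and its bits are linear functions of this encoding. Store the bits, subtract $b^j$ times the digit from $x$, and continue with $j-1$. Starting at $j=t-1$, this takes $t$ stages of bounded depth, and all weights have $O(t\log b)$ bits.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Choose a witness $z$ for each set that occurs. For small enough $\eta>0$, at all witnesses $f_i+\eta$ is positive where $f_i\ge0$ and negative where $f_i<0$. So the witnesses lie in distinct open cells of the arrangement of the hyperplanes $f_i+\eta=0$, taken for the nonconstant $f_i$. An arrangement of at most $m$ hyperplanes in $\Real^r$ has at most $\sum_{i\le r}\binom mi\le(m+1)^r$ open cells.
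\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\Lambda=2n4^s$. At every neuron, the absolute values of the weights and the bias sum to at most $s2^s\le4^s$. Every aggregation is $n$-Lipschitz in the maximum norm and maps zero inputs to zero. Hence each step is $(\Lambda/2)$-Lipschitz and maps inputs of norm at most $y$, for $y\ge1$, to results of norm at most $\Lambda y/2$.

The initial states are Boolean. By induction, after $i$ steps of a $\tau$-rounded run, all numbers computed so far have absolute value at most $\Lambda^i$ and error at most $2^{-\tau}\Lambda^i$. There are at most $2s$ steps, so $\tau=\lceil2s\log\Lambda\rceil+3$ has the required properties.
\end{proof}

\end{document}
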